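# Sharding a Coordinate-wise Global Update in Hierarchical Multi-task Learning: Optimal Black-Box Communication Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical multi-task learning, K users reach a server through H relays, and each user needs its own updated model. When the users are spread evenly over the r-subsets of relays, Hu, Li, Cheng and Wu showed that the optimal downlink load is K(1−r/H), provided that every relay recovers all intermediate values. We ask where the global update should be computed when it acts on each model coordinate separately, possibly nonlinearly. We give each coordinate to one relay and let the users finish the decoding. With uplink load K and no additional relay-to-user traffic, this multiplies the downlink load by 2/(r+1). The factor is exactly optimal among black-box schemes, which use the update only through a limited number of function calls. With a second round, or in one round for finite-field linear updates, both relay–server loads are at most 3/(r+1) times their previous values. We also determine the entire black-box load region of these networks when each model symbol is decoded from at most c relays, for every c. For c=1 and H→∞, the downlink-optimal choice is to update each coordinate at about √r relays. Finally, for H≥2r and minimum relay-to-user traffic, some linear update forces both loads to be Ω(K/r) under arbitrary codes.

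## I. Introduction

Distributed multi-task learning (MTL) trains one model per user. In each iteration the users produce intermediate values (IVs), and a global update maps the K IVs to K new models. Since the models differ, the traffic leaving the server grows with K.

Hu, Li, Cheng and Wu [1] studied this bottleneck in a network with a layer of relays. A user's IV is heard by all of its relays, which gives the relays side information. They compared two places for the global update: the server and all the relays. When every user has r relays in a symmetric topology, the first choice costs (K,K) on the relay–server uplink and downlink. The second costs

$$\left(\frac{K(H-r)}{H-1},\ K\Big(1-\frac rH\Big)\right),\tag{1}$$

which is optimal if every relay must recover every IV. For r≪H the saving is small.

Many global updates, however, combine the users one model coordinate at a time, so different coordinates can be updated in different places. This raises the question of the present paper: *at how many relays should each coordinate be updated, and what loads result?* Updating a coordinate at more relays makes its inputs more expensive to collect, but can make its outputs cheaper to deliver. Our contributions, all for coordinate-wise updates, are as follows.

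- We give a one-round scheme and a black-box downlink lower bound for arbitrary topologies. They coincide on every symmetric topology. For connectivity r their common value is 2/(r+1) times the downlink load in (1). The scheme has uplink load K and the minimum relay-to-user load K.
- On combination networks, a two-round scheme multiplies both loads in (1) by at most 3/(r+1), again with relay-to-user load K. Its uplink load is asymptotically optimal among black-box schemes as r→∞ and r/H→0. One round suffices for finite-field linear updates. For H≥2r and relay-to-user load K, the order K/r cannot be improved in the worst case, even by codes designed for the update.
- On combination networks we find the exact black-box load region for each limit on the number of relays from which a symbol is decoded. With a limit of one, as in [1], the best downlink load for large H is about 2K/(√r+1). Coding on the last hop therefore gives an unbounded gain on the server's link, although it cannot reduce the load of the last hop itself.

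*Related Works:* The closest work is [1]. Cheng et al. [2] attain lower bounds of the same form for many heterogeneous placements, still requiring every node to recover all IVs. Splitting a model by coordinates is standard in parameter servers [5].

To collect the inputs we use coded multicasting [6], its form with a central server [8], and the cascaded shuffle of [7]. Multistage coded shuffles were considered in [16]. The cliques of Section IV-A are those of placement delivery arrays [9]. Section IV-C uses the multi-access sums of [10], [11] and the gradient code of [12]. Our converse builds on the acyclic index coding bound [13], averaged over orders as in [14], on the induction of [7], and on an inequality for interactive communication [15]. Linear computation broadcast [17] also serves individual demands, but it treats one hop and linear functions.

What we add is the optimization over the place of computation, a last hop that completes the decoding without extra traffic, and a converse that charges for collection and delivery together.

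Section II states the model and Section III gives an example. Section IV contains the schemes and theorems, Section V evaluates them, and Section VI concludes. The remaining proofs are in the appendices.

*Notations:* We write [n]={1,…,n}. Entropy is denoted by 𝖧 and is measured in base q. Lengths are counted in symbols of $\mathbb F_q$, where q≥H is a prime.

## II. System Model and Problem Definition

### A. Preliminary: Coordinate-wise Global Updates

User k has an IV $v_k\in\mathbb F_q^m$ and needs a model $w_k\in\mathbb F_q^m$. Let $v[j]=(v_1[j],\dots,v_K[j])$, and define $w[j]$ likewise.

**Definition 1.** The global update is *coordinate-wise* if $w[j]=\phi_j(v[j])$ for all j∈[m], for some functions $\phi_j:\mathbb F_q^K\to\mathbb F_q^K$. It is *linear* if every $\phi_j$ is $\mathbb F_q$-linear.

For a fixed task correlation matrix Ω, the regularizer $\lambda_1\mathrm{tr}(W\Omega W^T)+\lambda_2\|W\|_F^2$ in [1] is a sum over coordinates. The model update of MOCHA [3] is therefore coordinate-wise. So are the regularization step of FedU [4] and the nonlinear proximal step of the $\ell_{2,1}$ penalty. Quantizing each symbol preserves this property. We do not treat the re-estimation of Ω.

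### B. System Model

*1) Network Topology:* Relay i serves the users $\mathcal N_i$. User k is connected to a nonempty set $R_k$ of $r_k$ relays, and $\mathcal I_z=\{k:r_k=z\}$. A topology is *symmetric* if the number of users with $R_k=R$ depends only on |R|. A *combination network* is a symmetric topology in which all $r_k=r$, where 2≤r≤H−1.

*2) Communication Model:* Each user multicasts its IV to its relays. In a *round*, each relay uploads a message to the server, and the server then broadcasts a message to the relays. After the last round, relay i multicasts a message $Y_i$ to its users, and user k decodes $w_k$ from $(Y_i)_{i\in R_k}$. With one round, this is the protocol of [1], without the requirement that relays recover all IVs.

Schemes are deterministic and error-free, and messages have fixed lengths. Let X denote all uploads and $X_0$ all broadcasts.

**Definition 2.** The *uplink*, *downlink* and *access* loads $L_{\rm up}$, $L_{\rm down}$ and $L_{\rm acc}$ are the lengths of X, $X_0$ and $(Y_1,\dots,Y_H)$, divided by m.

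If w can take every value, then $L_{\rm acc}\ge K$. Our schemes assume that m is a multiple of a suitable integer. Our lower bounds hold for every m.

*3) Learning Model:* The scheme of [1] works for every update without looking inside it. We formalize this property.

**Definition 3.** A *black-box scheme* with budget Q is correct for all functions $\phi_1,\dots,\phi_m$, and its programs do not depend on them. The server and each relay may call each $\phi_j$ at up to Q adaptively chosen arguments. Users make no calls. Put

$$\delta=(H+1)\log_q(Q+1).$$

Nonlinear codes, any number of rounds, calls at coded arguments, and data-dependent choices of who computes what are all allowed. The quantity δ does not depend on K or m, and it vanishes as q→∞ if $Q=q^{o(1)}$. The *black-box region* is the closure of the set of pairs $(L_{\rm up},L_{\rm down})$ achievable with δ→0, and black-box optimality refers to this region. All of our black-box schemes have Q=1.

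## III. A Motivating Example

Take H=4 relays, one user ab for each pair {a,b} of relays, and m=4. Here K=6, and the downlink load in (1) is 3. We make relay a responsible for coordinate a.

**Uplink Communication:** Each IV is forwarded once, and the server computes all models.

**Downlink Communication:** For each triple U={a,b,c}, the server broadcasts

$$A_U=v_{bc}[a]+v_{ac}[b]+v_{ab}[c],\qquad B_U=w_{bc}[a]+w_{ac}[b]+w_{ab}[c].$$

Relay a extracts $v_{bc}[a]$ from $A_U$. The three triples that contain a give it all of v[a], so it can compute w[a]. It sends coordinate a to its own three users.

The remaining symbols are in the wrong place. For instance, relay a has $w_{bc}[a]$ but is not connected to user bc. For each triple U containing a, relay a therefore multicasts

$$Y_{a,U}=\tfrac12B_U-w_{bc}[a].$$

User bc adds the two symbols that it hears for this triple:

$$Y_{b,U}+Y_{c,U}=B_U-w_{ac}[b]-w_{ab}[c]=w_{bc}[a].$$

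The server has sent 8 symbols and the relays have sent 24. Thus $L_{\rm down}=2$ and $L_{\rm acc}=6=K$.

## IV. The Proposed Coded Schemes

### A. One Relay per Coordinate

Call (i,k) a *missing link* if $k\notin\mathcal N_i$. A *clique* is a nonempty set M of missing links such that $k'\in\mathcal N_i$ for all distinct (i,k),(i′,k′)∈M. The relays in a clique are distinct, so |M|≤H. Let Λ be the value of the linear program

$$\min\sum_M\lambda_M\quad\text{s.t.}\quad\sum_{M\ni(i,k)}\lambda_M=p_i\ \text{ for every missing link }(i,k),\quad\sum_ip_i=1,\quad\lambda,p\ge0.\tag{2}$$

It is feasible because singletons are cliques. Fix a rational optimum, and give relay i a block of $p_im$ coordinates. For each missing link (i,k), divide this block among the cliques containing (i,k), with $\lambda_Mm$ coordinates going to M.

**Uplink Communication:** Each IV is forwarded by one relay. The server computes w.

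**Downlink Communication:** Let $M=\{(i_1,k_1),\dots,(i_g,k_g)\}$. Let $y_b$ and $x_b$ be the restrictions of $v_{k_b}$ and $w_{k_b}$ to the coordinates that $(i_b,k_b)$ assigns to M. The server broadcasts

$$A_M=\sum_by_b,\qquad B_M=\sum_bx_b.$$

Relay $i_b$ knows every summand of $A_M$ except $y_b$, so it recovers $y_b$. Each relay thus obtains v[j], and computes w[j], for every j in its block. It sends its own users their symbols in that block.

If g=1, a relay of user $k_1$ forwards $B_M$. If g≥2, relay $i_b$ multicasts

$$\frac{B_M}{g-1}-x_b,\tag{3}$$

which is defined because g−1<q. User $k_b$ hears the g−1 messages with indices b′≠b, and their sum is $B_M-\sum_{b'\ne b}x_{b'}=x_b$. Exactly one symbol is sent on the last hop for each model symbol. This proves the following theorem.

**Theorem 1.** For every topology, a one-round black-box scheme achieves

$$(L_{\rm up},L_{\rm down},L_{\rm acc})=(K,\,2\Lambda,\,K).$$

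**Theorem 2.** For every topology, every black-box scheme, with any number of rounds and any uplink and access loads, satisfies

$$L_{\rm down}\ \ge\ \min_{i\in[H]}\ \sum_{k\notin\mathcal N_i}\frac{2}{r_k+1}\ -\ \delta.$$

*Proof.* See Appendix A.

The downlink bound of [1] is $\min_i\sum_{k\notin\mathcal N_i}1$. Theorem 2 replaces each 1 by $2/(r_k+1)$, and the next theorem shows that this weight is exact.

**Theorem 3.** On a symmetric topology, the optimal black-box downlink load is

$$\sum_{z=1}^{H-1}\frac{2}{z+1}\Big(1-\frac zH\Big)|\mathcal I_z|.$$

It is attained in one round with $L_{\rm up}=L_{\rm acc}=K$ and m=H. On a combination network it equals

$$\frac{2}{r+1}\,K\Big(1-\frac rH\Big).$$

*Proof.* Each relay misses $(1-z/H)|\mathcal I_z|$ users of $\mathcal I_z$, so Theorem 2 gives the lower bound.

For achievability, number the users that share each relay set. For a set U of z+1 relays and an index t, pair each i∈U with the t-th user whose relay set is U∖{i}. These pairs form a clique. Such cliques partition the $(H-z)|\mathcal I_z|$ missing links of the users in $\mathcal I_z$ into sets of size z+1. Give each of them weight 1/H in (2), and take $p_i=1/H$. ∎

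**Remark 1.** By Theorem 2, no topology with r relays per user and rK/H users per relay has a smaller black-box downlink load than the combination network. Fewer users suffice to come close. In a placement delivery array, regard rows as users, columns as relays and stars as links. Cells holding the same integer then form a clique. When r divides H and 2≤r<H, an array of [9] gives $K=(H/r)^{r-1}$ and cliques of size r. Its downlink load is $\frac2rK(1-r/H)$, within a factor 1+1/r of the bound.

### B. Two Relays per Coordinate

The preceding scheme sends all IVs to the server. To reduce the uplink as well, we move the server's computation to a second relay. From now on the topology is a combination network.

We call the set of relays that evaluate a coordinate its *committee*. For a committee T of size s, let a=|R∩T|, where R is a uniformly random r-subset of [H]. We write $\mathbb E_s$ for expectation over a.

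**Lemma 1.** Divide the coordinates evenly among all committees of size s≥1. One round of a linear code lets every committee member recover v[j] for its coordinates, with uplink and downlink loads

$$K\,\mathbb E_s\frac{s-a}{r+s-a-1}\qquad\text{and}\qquad K\,\mathbb E_s\frac{s-a}{r+s-a}.$$

*Proof.* See Appendix B.

Divide the coordinates evenly among the ordered pairs (i,h) of distinct relays. The committee of block (i,h) is {i,h}.

**First Round:** Apply Lemma 1 with s=2. Both committee members compute w[j]. A user connected to a committee member receives its symbol directly from one such member.

**Second Round:** Fix a relay h and a set U of r+1 other relays. For i∈U, let $x_i$ list the symbols $w_k[j]$ with $R_k=U\setminus\{i\}$ and j in block (i,h). These vectors have equal length. Relay h knows all of them and uploads $B=\sum_{i\in U}x_i$, which the server broadcasts. Each i∈U multicasts $B/r-x_i$, and the users decode as in (3).

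Every symbol that was not delivered directly lies in exactly one such vector, so $L_{\rm acc}=K$. For s=2, the probabilities of a=0 and a=1 are

$$P_0=\frac{(H-r)(H-r-1)}{H(H-1)},\qquad P_1=\frac{2r(H-r)}{H(H-1)}.$$

The second round costs $KP_0/(r+1)$ in each direction. Adding the first round gives

$$L_{\rm up}=K\Big(\frac{3P_0}{r+1}+\frac{P_1}{r}\Big),\qquad L_{\rm down}=K\Big(\frac{2P_0}{r+2}+\frac{P_0+P_1}{r+1}\Big).\tag{4}$$

**Theorem 4.** On a combination network, the following statements hold.

(a) A two-round black-box scheme achieves $L_{\rm acc}=K$ and

$$L_{\rm down}\le L_{\rm up}=\frac{(H-r)(3H-r-1)}{H(H-1)(r+1)}K\le\frac{3}{r+1}K\Big(1-\frac rH\Big).$$

(b) For a linear update known to all relays and the server, the same loads are achievable in one round.

(c) Every black-box scheme, with any number of rounds and any access load, satisfies

$$L_{\rm up}\ge\frac{3}{r+2}K\Big(1-\frac{3r}H\Big)-H\delta.$$

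*Proof.* Part (a) follows from (4) and r≥2.

For (b), the second upload of a relay has the form α+β. Here α is a linear function of the relay's own IVs, and β is a linear function of the first broadcast. The relay sends α together with its first upload. The server computes the first broadcast, adds β to α itself, and sends both broadcasts together.

Part (c) is proved in Appendix A. ∎

Part (b) uses the structure of the update, so the black-box bounds do not apply to it. The next bound applies to all codes.

**Theorem 5.** Consider a combination network with H≥2r. Let g=2r if 2r divides H, and g=6r otherwise. There is a linear update, of the form $w_k=v_{\pi(k)}$ for a permutation π, for which every scheme satisfies

$$\min(L_{\rm up},L_{\rm down})\ \ge\ \frac Kg-(L_{\rm acc}-K).$$

The scheme may depend on π and may use any number of rounds.

*Proof.* See Appendix C.

**Remark 2.** Let H≥2r and $L_{\rm acc}=K$. Theorems 4(b) and 5 show that, for worst-case linear updates in the one-round protocol of [1], both optimal loads are Θ(K/r). If 2r divides H, no code improves the worst-case downlink load of Theorem 3 by more than a factor of 4.

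### C. The Exact Load Region

A scheme has *fan-in* c if each symbol $w_k[j]$ is decoded from the messages of a fixed set $C_{k,j}\subseteq R_k$ of at most c relays. Fan-in r is no restriction. Fan-in 1 means that each symbol comes from a single relay, as in [1]. Define

$$d(r,c,s,a)=\frac{s-a}{r+s-a}+\frac{\mathbf 1\{a=0\}}{\binom{c+s}{c}}\qquad(s\ge0),$$

$$u(r,c,s,a)=\frac{s-a}{r+s-a-1}+\frac{\mathbf 1\{a=0\}}{\binom{c+s-1}{c}}\qquad(s\ge1).$$

In each formula, the first term is the cost of collecting an input and the second is the cost of delivering an output. Put $d_s=\mathbb E_s\,d(r,c,s,a)$ and $u_s=\mathbb E_s\,u(r,c,s,a)$.

**Theorem 6.** On a combination network, for each c∈[r], the black-box region with fan-in c consists of the pairs that dominate a convex combination of the points

$$K(u_s,d_s)\quad(1\le s\le H),\qquad K(1,d_s)\quad(0\le s\le H).$$

Two rounds and $L_{\rm acc}\le cK$ suffice. More rounds or a larger access load do not enlarge the region.

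*Proof.* See Appendix B.

The two choices compared in [1] are the ends of this family. The point $K(1,d_0)$ is (K,K), and $K(u_H,d_H)$ is (1).

**Corollary 1.** With fan-in 1, r fixed and H→∞, the optimal black-box value of $L_{\rm down}/K$ tends to

$$\min_{s\in\{0,1,\dots\}}\Big(\frac{s}{r+s}+\frac1{s+1}\Big)=\frac{2}{\sqrt r+1}+O(r^{-3/2}).$$

The minimum is attained at ⌊√r⌋ or ⌈√r⌉. The error term is zero when r is a square.

*Proof.* For fixed s, the probability of a=0 tends to 1, so $d_s$ tends to the expression being minimized. Large s cannot lower the limit, because $d_s\ge1-r/s$ and $d_0=1$. As a function of real s, the expression decreases up to √r and then increases. Finally,

$$\frac{s}{r+s}+\frac1{s+1}=\frac2{\sqrt r+1}+\frac{(\sqrt r-1)(s-\sqrt r)^2}{(\sqrt r+1)(r+s)(s+1)}.\qquad∎$$

## V. Numerical Comparison

The table evaluates $(L_{\rm up},L_{\rm down})/K$ on combination networks. The entries come from the formulas above, and all three schemes have $L_{\rm acc}=K$.

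| (H, r) | Scheme of [1] | Theorem 3 | Theorem 4 |
|---|---|---|---|
| (5, 3) | (0.500, 0.400) | (1, 0.200) | (0.275, 0.215) |
| (10, 3) | (0.778, 0.700) | (1, 0.350) | (0.506, 0.420) |
| (16, 4) | (0.800, 0.750) | (1, 0.300) | (0.430, 0.373) |
| (20, 10) | (0.526, 0.500) | (1, 0.091) | (0.117, 0.109) |

The schemes of Theorems 3 and 4(a) also evaluate each coordinate only twice, whereas the scheme of [1] evaluates it H times.

## VI. Conclusion

For coordinate-wise updates on combination networks, connectivity reduces the relay–server loads by a factor of order r, with no extra traffic to the users. Among black-box schemes, one relay per coordinate, assisted by the server, minimizes the downlink load. If each model symbol must come from a single relay and H is large, the best committee has about √r members.

Three questions remain open. We have not found the exact joint region under $L_{\rm acc}=K$ with unrestricted fan-in. For codes designed for a particular update, our worst-case bounds match only up to a constant factor. For asymmetric topologies, Theorems 1 and 2 need not agree.

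## Appendix A. Proofs of Theorems 2 and 4(c)

### A. A Joint Bound for Collection and Delivery

**Lemma 2.** Consider a black-box scheme on any topology in which $w_k[j]$ is decoded from the messages of a fixed nonempty set $C_{k,j}\subseteq R_k$. There are sets $T_1,\dots,T_m\subseteq[H]$ and J⊆[m], with $T_j\ne\emptyset$ for j∉J, that have the following property. Let $d_{k,j}$ and $u_{k,j}$ be the values of d and u at $(r_k,|C_{k,j}|,|T_j|,|R_k\cap T_j|)$. Then

$$L_{\rm down}\ge\frac1m\sum_{j,k}d_{k,j}-\delta,\tag{5}$$

and, if all $r_k\ge2$,

$$L_{\rm up}\ge\frac1m\Big(K|J|+\sum_{j\notin J}\sum_ku_{k,j}\Big)-H\delta.\tag{6}$$

*Proof.*

**Step 1: Fixing the committees.** For any pair $(v,w)\in\mathbb F_q^{Km}\times\mathbb F_q^{Km}$, run the scheme on v with

$$\phi_j(x)=\begin{cases}w[j],&x=v[j],\\0,&\text{otherwise.}\end{cases}$$

For each of the H+1 computing nodes and each j, record the index of its first call to $\phi_j$ with argument v[j], or 0 if there is none. There are at most $(Q+1)^{m(H+1)}=q^{m\delta}$ possible records. Fix a most frequent record, and let (v,w) be uniform on the pairs that produce it. Then

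$$\mathsf H(v,w)\ge2Km-m\delta.\tag{7}$$

Let $T_j$ be the set of relays with a nonzero entry for j. Let J be the set of coordinates for which the server has a nonzero entry. Some node has a nonzero entry for each j, since otherwise changing w[j] would leave the run unchanged, contradicting correctness. Hence $T_j\ne\emptyset$ for j∉J.

Let $Z_i$ consist of the IVs of $\mathcal N_i$ and the symbols of w[j] for all j with $i\in T_j$. Relay i can be simulated from $Z_i$ and the broadcasts it has received. Calls to $\phi_j$ before the recorded one return 0, as do all calls if the entry is 0. The recorded call returns w[j], and its argument reveals v[j]. Later calls are answered by comparison with that argument. The server can be simulated in the same way from w[J] and the uploads. Consequently:

- $(X_0,Z_i)$ determines $Y_i$, and it determines v[j] whenever $i\in T_j$.
- (X,w[J]) determines $X_0$ and v[J].
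- Each upload of relay i is determined by $Z_i$, w[J] and the earlier uploads.

**Step 2: Exposing the relays.** For S⊆[H], define the set of symbols

$$D(S)=\{v_k[j]:S\cap(R_k\cup T_j)\ne\emptyset\}\ \cup\ \{w_k[j]:S\cap T_j\ne\emptyset\ \text{ or }\ C_{k,j}\subseteq S\}.$$

It contains $Z_i$ for every i∈S, and it is determined by $X_0$ and $(Z_i)_{i\in S}$.

Take a uniformly random order $i_1,\dots,i_H$ of the relays. Entropies below are computed for a fixed order, and $\mathbb E$ averages over orders. Put

$$S_t=\{i_1,\dots,i_t\},\qquad G_t=D(S_{t-1})\cup Z_{i_t},\qquad N_t=D(S_t)\setminus G_t.$$

The sets $N_t$ have a simple description.

- $v_k[j]\in N_t$ exactly when $i_t$ is the first member of $R_k\cup T_j$ and $i_t\notin R_k$.
- $w_k[j]\in N_t$ exactly when $i_t$ is the last member of $C_{k,j}$ and all of $T_j$ comes later.

Write $r=r_k$, $c=|C_{k,j}|$, $s=|T_j|$ and $a=|R_k\cap T_j|$. The first event occurs for some t with probability (s−a)/(r+s−a). If a=0, the second occurs for some t with probability $1/\binom{c+s}{c}$.

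Along any increasing chain of sets of symbols, the conditional entropy of each increment is at most its size. By (7) and the chain rule, the shortfalls sum to at most mδ. In particular,

$$\sum_t\big(|N_t|-\mathsf H(N_t\mid G_t)\big)\le m\delta,\tag{8}$$

and every term is nonnegative.

**Step 3: The downlink.** Since $(X_0,G_t)$ determines $N_t$,

$$\mathsf H(X_0\mid D(S_{t-1}))\ \ge\ \mathsf H(X_0\mid G_t)\ =\ \mathsf H(N_t\mid G_t)+\mathsf H(X_0\mid D(S_t)).$$

Sum over t and use (8). This gives $mL_{\rm down}\ge\mathbb E\sum_t|N_t|-m\delta$, and the probabilities in Step 2 yield (5).

**Step 4: The uplink.** Now add all symbols of v[J] and w[J] to every D(S), including D(∅), and redefine $G_t$ and $N_t$ accordingly. The description of $N_t$ is unchanged for j∉J. Put

$$F_t=\mathbb E\,\mathsf H(X\mid D(S_t)),\qquad e_t=\mathbb E\,\mathsf H(N_t\mid G_t).$$

By Step 1,

$$mL_{\rm up}\ge\mathsf H(X\mid w[J])=\mathsf H(v[J]\mid w[J])+F_0.\tag{9}$$

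For S≠[H], we claim that

$$\sum_{i\notin S}\mathsf H(X\mid D(S),Z_i)\le(H-|S|-1)\,\mathsf H(X\mid D(S)).\tag{10}$$

Expand both sides by the chain rule over the uploads in chronological order. If the sender of an upload belongs to S, all terms for that upload vanish. Otherwise the sender's term on the left vanishes, and each of the other H−|S|−1 terms is at most the corresponding entropy on the right. This proves (10).

As in Step 3, $\mathsf H(X\mid G_t)=\mathsf H(N_t\mid G_t)+\mathsf H(X\mid D(S_t))$. Averaging (10) with $S=S_{t-1}$ gives

$$(H-t+1)(e_t+F_t)\le(H-t)F_{t-1}.$$

For t<H, divide by (H−t)(H−t+1) and telescope to obtain

$$F_0\ge\sum_{t=1}^{H-1}\frac{H}{H-t}\,e_t.$$

All weights are at most H. Apply the shortfall bound to the chain that begins with w[J]⊆D(∅). Together with (9), this gives

$$mL_{\rm up}\ge K|J|+\mathbb E\sum_{t=1}^{H-1}\frac H{H-t}|N_t|-Hm\delta.\tag{11}$$

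It remains to average the weights. Let τ be the position of the b-th member of a fixed set of n relays, where b<n. Then τ<H, and τ is independent of the relative order within the set. By Vandermonde's identity,

$$\mathbb E\frac H{H-\tau}=\frac{H}{(n-b)\binom Hn}\sum_{t=1}^{H-1}\binom{t-1}{b-1}\binom{H-t-1}{n-b-1}=\frac{H\binom{H-1}{n-1}}{(n-b)\binom Hn}=\frac n{n-b}.$$

Fix j∉J, so that s≥1. For $v_k[j]$, take n=r+s−a and b=1. Its expected contribution to (11) is (s−a)/(r+s−a−1). For $w_k[j]$ with a=0, take n=c+s and b=c. Its expected contribution is

$$\frac{c+s}{s}\binom{c+s}{c}^{-1}=\binom{c+s-1}{c}^{-1}.$$

This proves (6). ∎

### B. Proof of Theorem 2

Apply (5) with $C_{k,j}=R_k$. We first show that, for r,s≥1,

$$d(r,r,s,a)\ge\frac2{r+1}\Big(1-\frac as\Big).\tag{12}$$

For a=0, equality holds at s=1. Moreover, for s≥1,

$$d(r,r,s+1,0)-d(r,r,s,0)=\frac r{r+s+1}\left(\frac1{r+s}-\frac1{\binom{r+s}r}\right)\ge0.$$

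For a=s, both sides of (12) vanish. For 1≤a<s, (12) is equivalent to (r+1)s≥2(r+s−a). The difference of these two sides is (r−1)(s−2)+2(a−1)≥0.

If $T_j\ne\emptyset$, then (12) gives

$$\sum_kd_{k,j}\ge\sum_k\frac2{r_k+1}\cdot\frac{|T_j\setminus R_k|}{|T_j|}=\frac1{|T_j|}\sum_{i\in T_j}\ \sum_{k\notin\mathcal N_i}\frac2{r_k+1}.$$

This is at least the minimum in Theorem 2. If $T_j=\emptyset$, then $\sum_kd_{k,j}=K$, which is also at least that minimum. Averaging over j completes the proof. ∎

### C. Proof of Theorem 4(c)

Apply (6) with $C_{k,j}=R_k$, and fix j∉J. Choose a set T′ of three relays, with $T'\subseteq T_j$ if $|T_j|\ge3$ and $T'\supseteq T_j$ otherwise. At least K(1−3r/H) users have no relay in T′. For each such user:

- If $|T_j|\ge3$, then s−a≥3, so $u_{k,j}\ge3/(r+2)$.
- If $|T_j|=2$, then $u_{k,j}=3/(r+1)$.
- If $|T_j|=1$, then $u_{k,j}\ge1$.

Thus every j∉J contributes at least $\frac3{r+2}K(1-3r/H)$ to the sum in (6). Every j∈J contributes K, which is larger. ∎

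## Appendix B. Proofs of Lemma 1 and Theorem 6

### A. Proof of Lemma 1

Let $T_j$ be the committee of coordinate j. Group the symbols $v_k[j]$ by the set $U=R_k\cup T_j$, and put n=|U|=r+s−a. It suffices for every relay in U to learn the whole group. If n=r, nothing needs to be sent.

Otherwise, by symmetry, the group consists of equally long messages, one held by each r-subset of U. This is the exchange problem of [1, Theorem 3] on n relays. We recall a code for it.

Split each message into r equal parts, one for each holder. Each relay is then responsible for $\binom{n-1}{r-1}$ parts, of which any other relay lacks $\binom{n-2}{r-1}$. It uploads $\binom{n-2}{r-1}$ Vandermonde combinations of its parts, over an extension field if necessary. If the group has ℓ symbols, the uploads have total length ℓ(n−r)/(n−1), and every relay could decode from them.

Hence the symbols that a given relay lacks map injectively onto a subspace of the upload space, of dimension ℓ(n−r)/n. A vector space over $\mathbb F_q$ is not a union of n≤q proper subspaces. These n subspaces therefore have a common complement, which can be built one vector at a time. The server broadcasts the uploads modulo this complement. This takes ℓ(n−r)/n symbols and still lets each relay decode. Summing over the groups proves the lemma. ∎

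### B. Proof of Theorem 6

**Converse.** Enlarge each $C_{k,j}$ to size exactly c, and apply Lemma 2. On a combination network,

$$\sum_kd_{k,j}=Kd_{|T_j|}\quad\text{for all }j,\qquad\sum_ku_{k,j}=Ku_{|T_j|}\quad\text{for }j\notin J.$$

Thus $(L_{\rm up}+H\delta,\ L_{\rm down}+\delta)$ dominates an average of the stated points. Let δ→0.

**Achievability.** Fix s≥1 and apply Lemma 1. Each committee computes its model symbols. If a>0, a committee member connected to the user delivers the symbol directly.

For each user k and committee T disjoint from $R_k$, divide the corresponding model symbols evenly among the c-subsets C of $R_k$. For a set U of size s+c and an s-subset T of U, let $x_{U,T}$ list all symbols with committee T that are assigned to C=U∖T. These vectors have equal length. The server will broadcast

$$B_U=\sum_{T\subseteq U,\ |T|=s}x_{U,T}.$$

To supply this sum we use the gradient code of [12]. Split $x_{U,T}$ into s equal parts. Let $f_T$ be the polynomial of degree less than s+c whose top s coefficients are these parts and which vanishes at the c points of U∖T. Here relay labels are viewed as distinct elements of $\mathbb F_q$. Relay i∈U uploads

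$$\sum_{T\ni i}f_T(i)=\sum_Tf_T(i).$$

The server interpolates $\sum_Tf_T$ and reads $B_U$ from its top coefficients. The cost per symbol of the vectors $x_{U,T}$ is $1/\binom{c+s}{c}$ on the downlink and $1/\binom{c+s-1}{c}$ on the uplink.

To deliver $x_{U,T}$, observe that every other s-subset T′ of U meets C=U∖T. Assign $x_{U,T'}$ to one relay in T′∩C. Each relay in C sends the negative of the sum assigned to it, and one of them also adds $B_U$. The c messages sum to $x_{U,T}$. This achieves $K(u_s,d_s)$ with fan-in c and $L_{\rm acc}\le cK$.

If all IVs are forwarded instead, the server can form the same broadcasts by itself, which achieves $K(1,d_s)$. For s=0 it simply broadcasts w. Convex combinations are obtained by dividing the coordinates among these schemes. ∎

## Appendix C. Proof of Theorem 5

Partition the relays into at most g cells, so that every cell size that occurs does so at least 2r times.

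- If 2r divides H, use 2r equal cells.
- Otherwise, write H=2rh+b with h≥0 and 2r≤b<4r. Use b singletons and, if h>0, 2r cells of size h.

Call two r-sets of relays *separated* if no cell meets both. Let Γ be the group of relay permutations that map cells to cells. An r-set meets at most r cells, so some element of Γ maps it to a set separated from it.

On each Γ-orbit of r-sets, separation therefore defines a regular graph of positive degree. By Hall's theorem, the bipartite double cover of this graph has a perfect matching. Every r-set has the same number of users, so we obtain a permutation π of the users such that $R_k$ and $R_{\pi(k)}$ are separated for all k. Let $w_k=v_{\pi(k)}$.

Consider any scheme for this update. Choose a cell S whose relays send at least $mL_{\rm acc}/g$ symbols to the users. We claim that $X_0$ and $(Y_i)_{i\notin S}$ determine v.

If user l has a relay in S, then user $\pi^{-1}(l)$ has none. Hence $v_l=w_{\pi^{-1}(l)}$ is determined by $(Y_i)_{i\notin S}$. We thus know every IV held by a relay in S. Together with $X_0$, these IVs determine $(Y_i)_{i\in S}$. All messages to the users are now known, so w, and hence v, is known.

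Counting the possible values of v gives

$$L_{\rm down}+(1-1/g)L_{\rm acc}\ge K.$$

The update is fixed, so X determines $X_0$, and the same inequality holds with $L_{\rm up}$ in place of $L_{\rm down}$. Since $L_{\rm acc}\ge K$, the theorem follows. ∎

## References

[1] H. Hu, S. Li, M. Cheng, and Y. Wu, "Coded distributed computing for hierarchical multi-task learning," arXiv:2212.08236, 2022.

[2] M. Cheng, Y. Wang, L. Zhang, and Y. Wu, "A novel coded computing approach for distributed multi-task learning," arXiv:2507.18025, 2025.

[3] V. Smith, C.-K. Chiang, M. Sanjabi, and A. Talwalkar, "Federated multi-task learning," in *Proc. NeurIPS*, 2017.

[4] C. T. Dinh, T. T. Vu, N. H. Tran, M. N. Dao, and H. Zhang, "A new look and convergence rate of federated multi-task learning with Laplacian regularization," arXiv preprint, 2021.

[5] M. Li et al., "Scaling distributed machine learning with the parameter server," in *Proc. OSDI*, 2014.

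[6] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[7] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, 2018.

[8] S. Li, Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "A scalable framework for wireless distributed computing," arXiv:1608.05743, 2016.

[9] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, 2017.

[10] P. N. Muralidhar, D. Katyal, and B. S. Rajan, "Maddah-Ali-Niesen scheme for multi-access coded caching," arXiv:2101.08723, 2021.

[11] F. Brunero and P. Elia, "Multi-access distributed computing," arXiv:2206.12851, 2022.

[12] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018.

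[13] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[14] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

[15] I. Csiszár and P. Narayan, "Secrecy capacities for multiterminal channel models," *IEEE Trans. Inf. Theory*, 2008.

[16] S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "Coded distributed computing: Straggling servers and multistage dataflows," in *Proc. Allerton*, 2016.

[17] Y. Yao and S. A. Jafar, "On the generic capacity of K-user symmetric linear computation broadcast," arXiv:2209.07602, 2022.
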